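# Diffusive relaxation of discrete event chains with finite-range moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwa's event chain for discrete variables never reverses its direction in the one-dimensional discrete Gaussian (DG) model. In higher dimensions a residual rate imbalance forces reversals, which cumulative matching makes rare. We ask whether better finite-range move rates, or a better matching, can preserve the observed acceleration at large sizes. We prove that neither can. First, in dimension $d\ge2$ no nonzero move rates of finite range remove the net residual if the bond weight has a positive Fourier transform. Equivalently, no finite-range growth process with unit steps preserves the Gibbs distribution. The conclusion fails if the transform is merely nonnegative. Second, any nonzero net residual produces a slow mode, whether or not it is absorbed by reversals. Throughout the rough phase of the square-lattice DG model, the integrated autocorrelation time of the longest-wavelength structure factor is therefore at least of order $L^2$ event sweeps. This holds for all finite-range move rates and all matching schemes that satisfy two regularity conditions. It includes full-window matching, whose reversal rate tends to zero and whose measured size exponents at weak coupling are 0.13 and 0.18.

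## 1. Introduction

An event chain changes one variable at a time in a fixed direction and passes the activity from site to site [1]. Suwa [2] has extended this idea to discrete variables. In his construction, bond currents carry part of the imbalance between upward and downward move rates. The remainder, called the residual, reverses the direction. The residual vanishes on the DG chain, where the measured size exponent drops from two to one half.

On the square lattice there are two evident ways to imitate this success. One is to change the move rates. Appendix B of Ref. [2] excludes a vanishing residual when the bond current is a function of a single height difference, but rates and currents could inspect a larger neighborhood. The other is to pair residuals of opposite sign. Cumulative matching with the full window leaves a reversal rate of order at most $1/L$, and its fitted exponents are 0.13 at coupling $K=0.1$ and 0.18 at $K=0.3$. Reference [2] expects a return to diffusive scaling once reversals randomize the direction. That reasoning does not decide what happens when the reversal rate tends to zero.

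Earlier results do not decide it either. For local reversible dynamics, the autocorrelation time is bounded below by a multiple of the susceptibility [3]. A lift may reduce the number of elementary steps to its square root [4,5], which on the square lattice leaves room for a time of order one sweep. A reversal-free chain amounts to a growth process that preserves a Gibbs distribution, that is, to a divergence-free flow on configurations [6]. Irreversible interface dynamics with Gibbs stationary states do exist in two dimensions [7–9], although the lattice constructions of Refs. [8,9] allow jumps of unbounded length.

Here we close both routes. We first show that the net residual cannot vanish at any finite range. The proof combines height–spin duality [10,11] with a slowly varying phase factor, an idea borrowed from the Lieb–Schultz–Mattis argument [12,13]. We then use the net residual to correct each height by a local function, so that the corrected height has no mean drift. Local correctors are familiar from nongradient hydrodynamics [14,15], where they generally solve their equation only approximately. Ours solves it exactly. As a result, we need no decay of correlations and no information about the reversals.

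Section 2 defines the samplers, Sec. 3 states the results and constructs the corrector, and Sec. 4 discusses them. The appendices complete the proofs.

## 2. Event chains with finite-range moves

### 2.1 Lifted state and the net residual

Consider a periodic lattice with $N=L^d$ sites and coordination number $D=2d$. A configuration $h$ consists of integer heights modulo a common shift, with probability
$$
\pi(h)\propto\prod_{\langle ij\rangle}w(h_i-h_j).
$$
The weight $w$ is positive, even, and summable, and $\widehat w(\alpha)=\sum_u w(u)e^{\mathrm i\alpha u}$. The DG model has $w(u)=e^{-Ku^2}$. We also consider the six-state clock model, with $h_i\in\mathbb Z/6\mathbb Z$, $\theta_i=\pi h_i/3$, and $w(u)=e^{K\cos(\pi u/3)}$. Let $B_n(k)$ be the cube of radius $n$ around site $k$, let $B_n=B_n(0)$, and let $e_i$ be the unit increment at site $i$.

A *rule of range* $R\ge1$ is a nonnegative function $r$ of the relative labels in $B_R$. Its translate to site $i$ is the upward rate $r_i^+$. Skewed detailed balance defines the downward rate,
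$$
\pi(h)\,r_i^+(h)=\pi(h+e_i)\,r_i^-(h+e_i).\tag{1}
$$

An *event chain* is a jump process on states $(h,i,\epsilon)$, where $\epsilon=\pm1$. A move replaces $h$ by $h+\epsilon e_i$ at rate $r_i^\epsilon$. Every other event changes $(i,\epsilon)$ at fixed $h$. It is a *handoff* if it keeps $\epsilon$ and a *reversal* otherwise. The rates of these events may depend on the whole configuration, and the activity may jump any distance.

We require global balance for $\mu=\pi(h)/(2N)$, and a finite second moment of the total rate $\Lambda$. The embedded jump chain then has the finite invariant measure $\Lambda\mu$, so the process does not explode and $\mu$ is stationary. Brackets and the norms $\|\cdot\|_p$ refer to this distribution.

The imbalance and the net residual are
$$
b_i=r_i^+-r_i^-,\qquad C=\sum_i b_i.\tag{2}
$$
Antisymmetric currents cancel in the sum, so $C$ equals the sum $\sum_i c_i$ of the residuals of Ref. [2]. Summing global balance over $i$ at fixed $h$ and $\epsilon$ shows that a chain without reversals has $C\equiv0$.

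For $L>4R$, the increment $C(h+e_0)-C(h)$ is a function of the pattern of $h$ in $B_{2R}$, and this function does not depend on $L$. We call the rule *balanced* if it vanishes for every pattern. Since $\langle C\rangle=0$, a balanced rule with finite mean rate has $C\equiv0$ on all these lattices. The identity $C\equiv0$ is also the stationarity equation of the growth process that raises every site $i$ at rate $r_i^+$.

### 2.2 Regular chains and their relaxation time

An event chain for the DG model is *regular*, with constant $\kappa\in(0,1)$, if it satisfies two conditions.

1. The move rates are at least a fixed multiple of the Metropolis rates and grow at most exponentially:
$$
\kappa\min\Big\{1,\frac{\pi(h+e_i)}{\pi(h)}\Big\}\le r_i^+(h)\le\kappa^{-1}\exp\Big(\kappa^{-1}\max_{j\in B_R(i)}|h_j-h_i|\Big).\tag{3}
$$
2. For neighbors $i,j$ with $h_i\ne h_j$, the handoff rates $i\to j$ and $j\to i$ sum to at least $\kappa$ in each direction sector.

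For the clock model, the upper bound in Eq. (3) is replaced by $\kappa^{-1}$, and the second condition is imposed only when $h_i-h_j\notin\{0,3\}$. Suwa's DG and clock samplers are regular with $R=1$, with or without matching and for every window and site order (Appendix F).

The longest-wavelength structure factor has the form
$$
S_1=\frac1{dN}\sum_X X^2,\qquad X=\sum_k\phi_k\sigma_k.\tag{4}
$$
The coefficient $\phi_k$ is the cosine or sine of $2\pi x_{k,l}/L$, where $x_{k,l}$ is the coordinate of site $k$ along one of the $d$ axes. For DG, $\sigma_k=h_k$. For the clock model, $\sigma_k$ is $\cos\theta_k$ or $\sin\theta_k$. The first sum runs over all these real modes.

An event sweep consists of $N$ events. In this unit, the integrated autocorrelation time of the stationary chain is
$$
\tau_{\rm int}(f)=\frac{\langle\Lambda\rangle}{\operatorname{Var}f}\,\liminf_{\lambda\downarrow0}\int_0^\infty e^{-\lambda t}\operatorname{Cov}\big[f(h(0)),f(h(Nt))\big]\,dt.\tag{5}
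$$
This is the quantity estimated in Ref. [2] whenever the correlation integral converges. It retains any cancellation caused by negative correlations.

## 3. Results

### 3.1 No finite range removes the net residual

For a function $f$ of the relative heights in $B_R$, set
$$
\|f\|_w=\sum_h|f(h)|\prod_{\langle ij\rangle\subset B_R}w(h_i-h_j),
$$
where $h$ runs over configurations of the cube modulo shifts. This norm is finite for bounded $f$. In the DG model it is also finite for any rule obeying Eq. (3).

**Theorem 1.** *Consider a height model with $d\ge2$ and $\widehat w>0$ everywhere. Every balanced rule with $\|r\|_w<\infty$ is identically zero. In particular, for $L>4R$ every event chain with a nonzero rule of range $R$ and finite norm has reversals.*

The hypothesis on $w$ is that of Appendix B of Ref. [2]. It holds at every coupling for the DG weight and for the solid-on-solid weight $e^{-K|u|}$. The chain of Ref. [2] shows that the theorem fails for $d=1$. Strict positivity of the transform is also essential.

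**Proposition 2.** *In every dimension there is a positive, even, summable weight with $\widehat w\ge0$ that admits a reversal-free event chain. Its rule has range one and satisfies $\frac12\le r\le2$, and its bond current depends only on the height difference.*

Appendices A and B prove these statements. The function $\widehat w$ is the bond weight of the dual model. On the square lattice, the weight in Proposition 2 restricts the dual angle differences so strongly that no vortex can occur, as in the constrained XY actions of Ref. [16]. Under the hypothesis of Theorem 1, vortices may be arbitrarily rare but are never forbidden.

### 3.2 Diffusive relaxation for every matching

**Theorem 3.** *Fix $d\ge2$, $K>0$, $R$, and $\kappa$. There are constants $A$ and $L_0$, depending only on these parameters, such that for $L\ge L_0$ every regular DG event chain with a rule of range $R$ satisfies*
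$$
\tau_{\rm int}(S_1)\ \ge\ \frac1A\,\frac{\operatorname{Var}S_1}{1+\|S_1\|_2}-A.\tag{6}
$$
*The same bound holds for every regular clock event chain with the move rates of Ref. [2].*

Call $K$ *rough* if, in the square-lattice DG model with zero boundary heights, the variance at the center of a box diverges with the box size. This includes all $K\le\frac13\log2$ [17] and the roughening point itself [18]. Numerically, that point lies near $K=0.665$.

**Corollary 4.** *On the square lattice at any rough $K$, there is a constant $A=A(K,R,\kappa)$ such that, for all sufficiently large $L$, every regular DG event chain with a rule of range $R$ satisfies*
$$
\tau_{\rm int}(S_1)\ge L^2/A.
$$

The rule and the matching may be tuned separately for each $L$. Appendices C–E give the proofs.

The bound applies in particular to ideal full-window matching, whose mean reversal rate is $\langle|C|\rangle/(2N)$ [2]. Each $b_i$ has zero conditional mean given the other heights, so $\langle b_ib_j\rangle=0$ for $j\notin B_R(i)$. Hence $\langle C^2\rangle=O(N)$. On the square lattice, only a fraction $O(1/L)$ of the events are reversals, and yet the relaxation is at best diffusive.

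### 3.3 A corrected height without drift

Let $\mathbb E_B$ denote conditional expectation given the labels outside a cube $B$, and write
$$
J_i^\pm F(h)=r_i^\pm(h)\,[F(h\pm e_i)-F(h)].
$$
For $i\in B$ and a function $\Psi$ of two configurations, Eq. (1) gives
$$
\mathbb E_B[r_i^+\Psi(h,h+e_i)]=\mathbb E_B[r_i^-\Psi(h-e_i,h)].\tag{7}
$$
In particular, $\mathbb E_BJ_i^\pm F=\mp\mathbb E_B[b_iF]$.

Fix $n\ge2R$ and abbreviate $\mathbb E_k=\mathbb E_{B_n(k)}$. Every pattern in $B_{2R}(k)$ has positive conditional probability. For an unbalanced rule, the conditional variance
$$
V_k=\mathbb E_k(C-\mathbb E_kC)^2
$$
is therefore positive for every boundary condition. Define
$$
\chi_k=\frac{C-\mathbb E_kC}{V_k},\qquad\text{so that}\qquad\mathbb E_k\chi_k=0,\quad\mathbb E_k[\chi_kC]=1.\tag{8}
$$
Although $C$ is a sum over the whole lattice, $\chi_k$ depends only on the labels in $B'(k)=B_{n+2R}(k)$. All distant terms cancel in $C-\mathbb E_kC$.

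Let $\ell$ be a function of the relative labels in a cube $B\supset B'(k)$. Then
$$
\mathbb E_B\sum_iJ_i^\pm\big(\chi_k\,\mathbb E_k\ell\big)=\mp\mathbb E_B\Big[\chi_k\,(\mathbb E_k\ell)\sum_{i\in B}b_i\Big]=\mp\mathbb E_B\ell.\tag{9}
$$
For the second equality, apply $\mathbb E_k$ first. Neither $\mathbb E_k\ell$ nor $C-\sum_{i\in B}b_i$ depends on the labels in $B_n(k)$, so Eq. (8) applies.

Equation (9) cancels any local drift. We apply it to
$$
\widetilde\sigma_k=\sigma_k+u_k,\qquad u_k=\chi_k\,\mathbb E_kJ_k^+\sigma_k.
$$
For heights, $J_k^\pm\sigma_k=\pm r_k^\pm$ is a function of the relative heights. Equations (7) and (9) give
$$
\mathbb E_{B'(k)}\sum_iJ_i^\pm\widetilde\sigma_k=0.\tag{10}
$$
Thus, in either direction sector and for every boundary condition, the corrected height has zero mean drift. The correction changes a long-wavelength mode only slightly, and the corrected mode behaves diffusively. Appendix D makes this precise for $S_1$.

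## 4. Discussion and conclusions

The obstacle to acceleration is the net residual $C$, which is fixed by the move rates. Matching changes how this imbalance is absorbed, but Eq. (10) involves neither handoffs nor reversals. Theorem 1 shows that no choice of finite-range rates eliminates $C$.

The results are compatible with the large gains measured in Ref. [2]. For Suwa's square-lattice rule, $\chi_k$ is inversely proportional to the residual amplitude, which is approximately $4\pi e^{-\pi^2/(4K)}$. This suggests that the bound becomes effective when $2\pi/L$ falls below that amplitude, up to powers of $K$. The amplitude is $3.4\times10^{-3}$ at $K=0.3$ and $2.4\times10^{-10}$ at $K=0.1$, which would place both crossovers beyond the simulated sizes. This estimate is heuristic, because we have not tracked the dependence of the constants on $K$.

For the critical cubic-lattice clock model, Eq. (6) reduces the dynamical question to a static one. Standard finite-size scaling predicts that $\|S_1\|_2$ and $(\operatorname{Var}S_1)^{1/2}$ are both of order $L^{2-\eta}$, with $\eta\approx0.038$ [19]. If this unproved static scaling holds, the asymptotic exponent is at least $2-\eta\approx1.96$. The effective value near 1.5 in Ref. [2] is then a transient.

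We have proved only lower bounds. Move rates of unbounded range, moves of several sites at once, and additional continuous variables lie outside the class considered here.

## Appendix A. An obstruction for finite-range move rates

Suppose that $r\not\equiv0$ is balanced and $\|r\|_w<\infty$. We let $L\to\infty$ and derive incompatible bounds on the mean of
$$
O(h)=\exp\Big(\frac{2\pi\mathrm i}N\sum_jh_j\Big),
$$
which is invariant under integer shifts.

*Duality.* Orient the bonds and let $\nabla h$ be the vector of height differences. Let $\mathcal G$ be the compact group of bond angles $\alpha$ such that $e^{\mathrm i\alpha\cdot\nabla h}=1$ for all $h$. For an integer vector $y$, the Haar average of $e^{\mathrm i\alpha\cdot y}$ is one if $y$ is a gradient and zero otherwise. For any real vector $\xi$, therefore,
$$
Z(\xi):=\sum_he^{\mathrm i\xi\cdot\nabla h}\prod_ew(\nabla_eh)=\int_{\xi+\mathcal G}\prod_e\widehat w(\alpha_e)\,d\alpha>0.\tag{A1}
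$$
Let $\nu_\xi$ be the probability distribution on $\xi+\mathcal G$ with density proportional to this integrand.

Let $f$ be a function of the differences on a bond set $\mathcal F$. Extend it by zero to vectors that do not come from heights, and put
$$
\rho_f(\alpha)=\sum_{y\in\mathbb Z^{\mathcal F}}f(y)\prod_{e\in\mathcal F}\frac{w(y_e)e^{\mathrm i\alpha_ey_e}}{\widehat w(\alpha_e)}.
$$
For functions $f_k$ on disjoint bond sets, the same Haar average gives
$$
\Big\langle e^{\mathrm i\xi\cdot\nabla h}\prod_kf_k\Big\rangle=\frac{Z(\xi)}{Z(0)}\,\nu_\xi\Big[\prod_k\rho_{f_k}\Big].\tag{A2}
$$
The function $\rho_f$ is real when $f$ is real and even. For functions on a translate of $B_R$, we have $|\rho_f|\le A\|f\|_w$, with $A$ independent of $L$. In particular, the rates $r_i^\pm$ have finite means.

*Lower bound on $\langle O\rangle$.* Join each site to the origin by a path that first follows the first axis to the hyperplane $x_1=0$ and then stays in that hyperplane. Sending a flow $2\pi/N$ along each path gives a vector $\xi$ with $O=e^{\mathrm i\xi\cdot\nabla h}$.

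On bonds parallel to the first axis, $|\xi_e|\le2\pi L/N\le2\pi/L$. This is where $d\ge2$ enters. At most $dN/L$ other bonds carry flow. Since $\log\widehat w$ is bounded and uniformly continuous, a pointwise comparison of the integrands in Eq. (A1) yields
$$
\langle O\rangle=Z(\xi)/Z(0)\ge e^{-o(N)}.\tag{A3}
$$

*Consequence of balance.* Equation (1) gives
$$
0=\langle OC\rangle=(1-e^{2\pi\mathrm i/N})\sum_j\langle Or_j^+\rangle.
$$
By translation invariance, each term vanishes. Replacing $h$ by $-h$ conjugates $O$ and preserves $\pi$. Every translate of the even function $\bar r(h)=r(h)+r(-h)$ therefore satisfies
$$
\langle O\,\bar r_k\rangle=0.\tag{A4}
$$

*A product over many cubes.* Choose $N'=\lfloor L/(2R+3)\rfloor^d$ disjoint cubes $B_{R+1}(k)$. Call a cube *steep* if two heights in its outer layer differ by more than $H$. By Eq. (A2) with $\xi=0$, the probability that $m$ specified bonds all have differences larger than $H'$ in modulus is at most
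$$
\Big(\frac{\sum_{|u|>H'}w(u)}{\min\widehat w}\Big)^m.
$$
A steep cube contains such a bond with $H'=H/|B_{R+1}|$. By a union bound, we can fix $H$, independently of $L$, so that any $m$ specified cubes are all steep with probability at most $2^{-m}$.

For $M\ge1$, set $f_k=\min(\bar r_k,M)$. Given the heights outside the inner cubes $B_R(k)$, these functions are independent. A cube that is not steep has one of finitely many boundary conditions modulo shifts. Under each of them, $\min(\bar r_k,1)$ has a positive mean. Let $\gamma\in(0,1]$ be the least of these means; it depends on neither $L$ nor $M$. For $0<t\le1/M$,
$$
\Big|\Big\langle O\prod_k(1-tf_k)\Big\rangle\Big|\le\Big\langle\prod_k\big(1-t\gamma+t\gamma\mathbf 1_{\{k\text{ steep}\}}\big)\Big\rangle\le(1-t\gamma/2)^{N'}.\tag{A5}
$$
The last step follows by expanding the product.

We now bound the same quantity from below. By Eqs. (A2) and (A4),
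$$
|\nu_\xi[\rho_{f_k}]|\le A\,\|\bar r-\min(\bar r,M)\|_w.
$$
Fix $M$ so large that the right side is at most $\gamma/8$. Each $\rho_{f_k}$ is real and bounded in modulus by $A'=A\|\bar r\|_w$. Fix $t>0$ with $tM\le1$, $tA'\le\frac12$, and $tA'^2\le\gamma/8$. Jensen's inequality and the bound $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$ give
$$
\Big\langle O\prod_k(1-tf_k)\Big\rangle=\langle O\rangle\,\nu_\xi\Big[\prod_k(1-t\rho_{f_k})\Big]\ge\langle O\rangle\,e^{-N't\gamma/4}.\tag{A6}
$$
Equations (A5) and (A6) imply $\langle O\rangle\le e^{-N't\gamma/4}$. Since $N'$ is of order $N$, this contradicts Eq. (A3) and proves Theorem 1. ∎

## Appendix B. Bond weights without vortices

The function
$$
\Theta(t)=\frac{\cosh1-\cos t}{1+t^2}
$$
is positive and even. Its Fourier transform on the real line is $\pi\sinh(1-|\alpha|)$ for $|\alpha|\le1$ and zero elsewhere. Take $w(t)=\Theta(\beta t)$ with $0<\beta<1/D$. Poisson summation gives $\widehat w\ge0$.

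For neighbor heights $y_1,\dots,y_D$, the Fourier transform of $P(t)=\prod_jw(t-y_j)$ is supported in $[-1,1]$. Fix a real even Schwartz function $\varphi$ whose transform equals $(\alpha/2)/\sin(\alpha/2)$ on that interval. Then
$$
G_t=(\varphi*P)(t+\tfrac12)\qquad\text{satisfies}\qquad G_t-G_{t-1}=P'(t).
$$
At $h_i=t$, set $r_i^+=G_t/P(t)$. Equation (1) gives $r_i^-=G_{t-1}/P(t)$, and hence
$$
b_i=\sum_{j\sim i}a_{ij},\qquad a_{ij}=(\log w)'(h_i-h_j)=-a_{ji}.
$$
Handoffs at rates $\max(0,-\epsilon a_{ij})$ therefore give global balance without reversals, as in Ref. [2].

It remains to check positivity. We have $\int\varphi=1$ and
$$
r_i^+=\int\varphi(\tfrac12-s)\,\frac{P(t+s)}{P(t)}\,ds.
$$
Because $(\log\Theta)'$ is bounded, for fixed $s$ the ratio tends to one as $\beta\to0$, uniformly in $t$ and the $y_j$. It is also bounded by a constant times $(1+s^2)^D$. Dominated convergence gives $r_i^+\to1$ uniformly, which proves Proposition 2. ∎

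## Appendix C. Two local estimates

From now on, we work under the assumptions of Theorem 3 and take $L$ large. Constants implicit in $\lesssim$ depend only on the parameters of that theorem and on the radii of the cubes involved.

For the DG model we use Gaussian domination [17, Eq. (2.10)]. If $\sum_jv_j=0$, then
$$
\langle e^{v\cdot h}\rangle\le\exp\big[\tfrac12\operatorname{Var}_{\mathbb R}(v\cdot h)\big],\tag{C1}
$$
where $\operatorname{Var}_{\mathbb R}$ refers to the real-valued field with the same energy. Consequently, each moment of $r_i^\pm$ and of $\pi(h\pm e_i)/\pi(h)$ is bounded uniformly in $L$.

**Lemma 5.** *The radius $n$ in Sec. 3.3 can be chosen so that $\|\chi_k\|_p\lesssim1$ for each $p<8$.*

*Proof.* The clock rule is unbalanced by Appendix F. There are finitely many boundary conditions, so $\chi_k$ is bounded.

For DG, the rules satisfying Eq. (3) form a compact set under pointwise convergence. All of them are unbalanced by Theorem 1. For a fixed pattern, $C(h+e_0)-C(h)$ is continuous in the rule. By compactness, there are a number $\delta>0$ and a finite list of patterns on $B_{2R}$ such that every rule has $|C(h+e_0)-C(h)|\ge\delta$ on some pattern $\zeta$ in the list.

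Let $m$ be the harmonic extension into $B_n$ of the outside heights, and let $\omega=\max_{j\in B_{2R}}|m_j-m_0|$. The conditional law in $B_n$ is
$$
p(z)\propto\exp\Big(-K\sum_e[\nabla_e(z-m)]^2\Big),\tag{C2}
$$
where $z-m=0$ outside the cube. For fixed $n$, its normalizing sum is bounded uniformly in $m$.

Choose $z=\zeta+\lfloor m_0\rfloor$ on $B_{2R}$ and $z_j=\lfloor m_j\rfloor$ elsewhere. Then $|z-m|\le1$ outside $B_{2R}$, and $|z-m|\le\omega+O(1)$ inside. Hence
$$
V_0\ge\tfrac12\delta^2\min\{p(z),p(z+e_0)\}\ge A_n^{-1}e^{-A\omega^2},\tag{C3}
$$
where $A$ does not depend on $n$.

Each $m_j-m_0$ is a shift-invariant linear function of $h$. By the Markov property of the real-valued field, $2K\operatorname{Var}_{\mathbb R}(m_j-m_0)$ is the effective resistance between $0$ and $j$ on the torus minus the resistance in $B_n$ with wired exterior. The torus resistance is at most the resistance in $B_n$ with free boundary. Free and wired resistances have the same limit on $\mathbb Z^d$ [20, Chap. 9]. These variances therefore tend to zero as $n\to\infty$, uniformly in $L>2n+2$.

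By Eq. (C1), we can fix $n$ so that $\langle e^{8A\omega^2}\rangle\lesssim1$. Then $\|1/V_0\|_8\lesssim1$. The numerator of $\chi_0$ is a sum of boundedly many terms $b_j-\mathbb E_0b_j$, so each of its moments is bounded. Hölder's inequality completes the proof. ∎

Let $Q$ be the generator of the chain. For a bounded function $U$ of the lifted state, write $U_i^\epsilon(h)=U(h,i,\epsilon)$ and
$$
\mathcal E(U)=-N\langle U\,QU\rangle=\frac N2\sum_{s\ne s'}\mu(s)Q(s,s')[U(s')-U(s)]^2.
$$

**Lemma 6.** *For cubes $B(k)$ of any fixed radius centered at $k$,*
$$
\sum_\epsilon\sum_k\sum_{i\in B(k)}\big\|U_i^\epsilon-\mathbb E_{B(k)}U_k^\epsilon\big\|_2^2\lesssim\mathcal E(U).
$$

*Proof.* Fix a sector and omit $\epsilon$. Define
$$
\mathcal M_j(\Psi)=\sum_h\min\{\pi(h),\pi(h+e_j)\}\,[\Psi(h+e_j)-\Psi(h)]^2.
$$
Then $\mathcal M_j(\Psi)\le4\|\Psi\|_2^2$. Equations (1) and (3) give $\sum_j\mathcal M_j(U_j)\lesssim\mathcal E(U)$.

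We first show that
$$
\sum_{\langle ij\rangle}\|U_i-U_j\|_2^2\lesssim\mathcal E(U).\tag{C4}
$$
For DG, regularity controls the configurations with $h_i\ne h_j$. Suppose that $h_i=h_j$. With $g_i=Dh_i-\sum_{k\sim i}h_k$, choose signs $a,a'$ such that $ag_i\le0$ and $a'g_j\le0$. Change $(h_i,h_j)$ in unit steps around the rectangle of increments
$$
(0,0)\to(a,0)\to(a,2a')\to(0,2a')\to(0,0).
$$
Transfer the activity between the two sites at the three intermediate corners, where their heights differ. This path joins $(h,i)$ to $(h,j)$.

The choice of signs ensures that every configuration on the path has probability at least a constant times $\pi(h)$. Every step, in one orientation or the other, therefore has weight $\gtrsim\pi(h)$ in $\mathcal E$. Each transition belongs to boundedly many paths, so the Cauchy–Schwarz inequality gives Eq. (C4). For clock configurations with $h_i-h_j\in\{0,3\}$, use the same path with $a=a'=1$.

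Next we show that, for bounded $\Psi$ and a cube $B$ of fixed size,
$$
\|\Psi-\mathbb E_B\Psi\|_2^2\lesssim\sum_{j\in B}\mathcal M_j(\Psi).\tag{C5}
$$
For the clock model this is the Poincaré inequality on finitely many finite connected graphs.

For DG, work under the conditional law (C2), and let $\mathcal M$ be the conditional version of the right side. Translate $z$ by an integer vector so that $m\in[0,1)^B$, and subtract a constant so that $\Psi(0)=0$. Outside a fixed finite box of values of $z$, some partial derivative of the quadratic energy is large. Each such $z$ thus has a neighbor $z'=z\pm e_j$ with $p(z')\ge8|B|\,p(z)$. A point is chosen as $z'$ at most $2|B|$ times. In the conditional $L^2$ norm, it follows that
$$
\|\Psi\mathbf 1_{\rm outside}\|\le\mathcal M^{1/2}+\tfrac12\|\Psi\|.
$$
The finite box is connected, and $p$ is uniformly bounded below on it. Hence $\|\Psi\mathbf 1_{\rm inside}\|\lesssim\mathcal M^{1/2}$. Combining the two bounds and averaging over boundary conditions proves Eq. (C5).

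Finally,
$$
\mathcal M_j(U_k)\le2\mathcal M_j(U_j)+8\|U_k-U_j\|_2^2.
$$
Apply Eq. (C5) to $U_k$. Bound all differences $U_i-U_k$ within a cube by Eq. (C4), along paths of bounded length, and sum over $k$. ∎

## Appendix D. Lower bound on the autocorrelation time

*A variational inequality.* For $F\in L^2(\pi)$, let $\|F\|_*$ be the least constant such that
$$
N|\langle F\,QU\rangle|\le\|F\|_*\,\mathcal E(U)^{1/2}
$$
for all bounded $U$. For bounded $f$, take $U=(\lambda-NQ)^{-1}f$. Then $\langle fU\rangle=\lambda\|U\|_2^2+\mathcal E(U)$, and
$$
\langle fF\rangle^2=\big(\lambda\langle FU\rangle-N\langle F\,QU\rangle\big)^2\le\langle fU\rangle\big(\lambda\|F\|_2^2+\|F\|_*^2\big).
$$
At fixed $\lambda$, the resulting bound on $\langle fF\rangle^2$ extends by continuity to $f\in L^2$. For centered $f$, the quantity $\langle fU\rangle$ is the integral in Eq. (5). Letting $\lambda\downarrow0$ gives
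$$
\tau_{\rm int}(S_1)\ge\langle\Lambda\rangle\,\frac{\operatorname{Cov}(S_1,F)^2}{\operatorname{Var}(S_1)\,\|F\|_*^2}.\tag{D1}
$$
Here $\langle\Lambda\rangle\ge\langle r_0^+\rangle\gtrsim1$, by Eq. (3) and because there are finitely many single-site conditional laws up to translation.

Handoffs and reversals do not change $F$. Global balance and Eq. (1) therefore give
$$
N\langle F\,QU\rangle=\frac12\sum_\epsilon\sum_i\big\langle U_i^\epsilon\,J_i^{-\epsilon}F\big\rangle.\tag{D2}
$$
The sums may be rearranged because $\langle\Lambda|F|\rangle<\infty$.

*Correcting a mode.* For a mode $X$ in Eq. (4), set $Y=\sum_k\phi_k\widetilde\sigma_k$. Lemma 5 bounds $\|u_k\|_p$ for $p<8$. Split the sites into boundedly many classes, each with pairwise disjoint cubes $B'(k)$. Since $\mathbb E_ku_k=0$, the $u_k$ within a class are martingale differences in any order. Burkholder's inequality gives
$$
\|Y-X\|_4\lesssim\sqrt N.\tag{D3}
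$$

*Correcting its square.* Let $Y_k=\mathbb E_{B'(k)}Y$ and
$$
\ell_{k,i}^\pm=\phi_k\,[Y(h)+Y(h\pm e_i)-2Y_k]\,J_i^\pm\widetilde\sigma_k.
$$
These functions vanish unless $i\in B'(k)$. They depend only on the labels in $B''(k)=B_{3(n+2R)}(k)$, because distant terms cancel in $Y-Y_k$. By Eq. (7), $\mathbb E_{B''(k)}\ell_{k,i}^-=-\mathbb E_{B''(k)}\ell_{k,i}^+$. Define
$$
v_k=\chi_k\,\mathbb E_k\sum_i\ell_{k,i}^+,\qquad F_X=Y^2+\sum_kv_k.
$$
Then $J_i^\pm F_X=\sum_kT_{k,i}^\pm$, where
$$
T_{k,i}^\pm=2\phi_kY_k\,J_i^\pm\widetilde\sigma_k+\ell_{k,i}^\pm+J_i^\pm v_k.
$$
These terms vanish unless $i\in B''(k)$, and they satisfy
$$
\mathbb E_{B''(k)}\sum_iT_{k,i}^\pm=0.\tag{D4}
$$
Indeed, the first part is centered by Eq. (10), since $Y_k$ does not depend on the labels in $B'(k)$. The other two parts cancel by Eq. (9).

We next bound their moments. Suppose that a function is bounded in $L^p$ for every $p<p_0$. Conditional expectation preserves this property. So do multiplication by $r_i^\pm$ and the substitution $h\mapsto h\pm e_i$, by Hölder's inequality and the moment bounds following Eq. (C1). Lemma 5 thus gives uniform bounds on:

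- $J_i^\pm\widetilde\sigma_k$ and $Y-Y_k$, for $p<8$;
- $\ell_{k,i}^\pm$, for $p<4$;
- $v_k$ and $J_i^\pm v_k$, for $p<8/3$.

In particular,
$$
\|v_k\|_2\lesssim1,\qquad\|T_{k,i}^\pm\|_2\lesssim1+\|Y\|_4.
$$
By Eqs. (D2) and (D4),
$$
N\langle F_X\,QU\rangle=\frac12\sum_{\epsilon,k}\sum_{i\in B''(k)}\Big\langle\big(U_i^\epsilon-\mathbb E_{B''(k)}U_k^\epsilon\big)\,T_{k,i}^{-\epsilon}\Big\rangle.
$$
The Cauchy–Schwarz inequality and Lemma 6 yield
$$
\|F_X\|_*\lesssim\sqrt N\,(1+\|Y\|_4).\tag{D5}
$$

*Conclusion.* Put $F=(dN)^{-1}\sum_XF_X$ and $\Sigma=1+\|S_1\|_2$. Since $X^2\le dNS_1$, Eq. (D3) gives $\|X\|_4+\|Y\|_4\lesssim\sqrt{N\Sigma}$. It follows that $\|Y^2-X^2\|_2\lesssim N\sqrt\Sigma$. Also, $\|\sum_kv_k\|_2\lesssim N$. Together with Eq. (D5), these bounds give
$$
\|F-S_1\|_2\le A\sqrt\Sigma,\qquad\|F\|_*\le A\sqrt\Sigma.
$$
Equation (D1) now implies
$$
\tau_{\rm int}(S_1)\gtrsim\frac1\Sigma\max\big\{0,\sqrt{\operatorname{Var}S_1}-A\sqrt\Sigma\big\}^2\ge\frac{\operatorname{Var}S_1}{2\Sigma}-A^2.
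$$
This proves Theorem 3. ∎

## Appendix E. Equilibrium bounds in the rough phase

Equation (C1) gives $\|S_1\|_2\lesssim L^2$. Corollary 4 therefore follows from Eq. (6) once we show that $\operatorname{Var}S_1\gtrsim L^4$.

We use the duplication argument of Regev and Stephens-Davidowitz [21]. Let $h,h'$ be independent DG configurations. The energy is quadratic, so $h+h'$ and $h-h'$ are independent and identically distributed given their common class $q$ modulo twice the configuration lattice. Since
$$
dN\,[S_1(h)-S_1(h')]=\sum_XX(h+h')\,X(h-h'),
$$
we obtain
$$
2(dN)^2\operatorname{Var}S_1=\sum_{X,X'}\Big\langle\mathbb E\big[X(h+h')X'(h+h')\,\big|\,q\big]^2\Big\rangle\ge4\sum_X\langle X^2\rangle^2.
$$
The inequality keeps the diagonal terms and applies Jensen's inequality. There are $2d$ modes, so $\operatorname{Var}S_1\ge\langle S_1\rangle^2/d$.

To bound $\langle S_1\rangle$, we use two known results.

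- Restricting a centered lattice Gaussian to a sublattice cannot increase the variance of a linear function [21; 17, Proposition 2.1].
- There is a universal $T>0$ with the following property at every rough $K$. Impose zero heights outside $(-n,n)^2$, where $n\ge8000$. For $1\le m\le n/8$, the average height in $(-m,m)^2$ has variance at least $T\log(n/m)$. This is Theorem 4 of Lammers [18], in the form for general averages stated after it.

Take $n=\lfloor L/6\rfloor$, $m=\lfloor n/8\rfloor$, and $X=\sum_k\cos(2\pi x_{k,1}/L)\,h_k$. Restrict to the sublattice of configurations that vanish outside $(-n,n)^2$. In this box the cosine is at least $\frac12$, and all height covariances are nonnegative by the FKG inequality. Hence
$$
\langle X^2\rangle\ge\tfrac14(2m-1)^4\,T\log8\gtrsim L^4.
$$
Thus $\langle S_1\rangle\gtrsim L^2$, which proves Corollary 4. ∎

## Appendix F. Regularity of Suwa's samplers

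*DG model.* Let $p(t)\propto e^{-KD(t-m)^2}$ be the single-site conditional law, and let $\bar t$ be its mean. The rule of Ref. [2] is $r^+(t)=G_t/p(t)$, where
$$
\frac{G_t}{2KD}=\sum_{u\le t}p(u)(\bar t-u)=\sum_{u>t}p(u)(u-\bar t)=\sum_{u\le t<u'}p(u)p(u')(u'-u).
$$
The last expression is at least $\frac12\min\{p(t),p(t+1)\}$, which gives the lower bound in Eq. (3). For the upper bound, use the first sum when $t\le m$ and the second when $t>m$. In either sum, $p(u)/p(t)\le e^{-KD(u-t)^2}$. Hence $r^+(t)\lesssim1+|t-m|$.

The two bond handoff rates sum to $2K|h_i-h_j|$. Matching only redirects events whose rate is bounded by the residual, so it preserves regularity and the bound $\langle\Lambda^2\rangle<\infty$.

*Clock model.* The positive floor in Ref. [2] makes every move rate positive. The two bond handoff rates sum to $K|\sin(\theta_i-\theta_j)|$. The chain is therefore regular, and it remains to show that its rule is unbalanced for $d\ge2$.

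Write $\sum_{j\sim i}e^{\mathrm i\theta_j}=Me^{\mathrm i\alpha}$. The residual of Ref. [2] is $c_i=\partial_\alpha\log\mathcal Z$, where
$$
\mathcal Z=\sum_{t=0}^5e^{KM\cos(\alpha-\pi t/3)}=2\sum_{j=0}^2\Phi(y_j),\qquad\Phi(y)=\cosh\Big(KM\sqrt{\tfrac{1+y}2}\Big).
$$
Here $y_j=\cos(2\alpha-2\pi j/3)$ are the roots of $4y^3-3y=\cos6\alpha$. For $0<\alpha<\pi/6$ they are distinct, and
$$
\frac{d\mathcal Z}{d\cos6\alpha}=\frac12\sum_j\frac{\Phi'(y_j)}{\prod_{k\ne j}(y_j-y_k)}.
$$
This is positive for $M>0$, because the sum is a second divided difference of $\Phi'$ and $\Phi'''>0$. Thus $c_i\ne0$ in this range of $\alpha$, while $c_i=0$ at $\alpha=0$.

The constant configuration has $C=0$. Turn one spin by one step. Each of its $D$ neighbors then has $Me^{\mathrm i\alpha}=D-1+e^{\mathrm i\pi/3}$, with $0<\alpha<\pi/6$ because $D>2$. These neighbors have the same nonzero residual, and all other residuals vanish. Hence $C\ne0$, and the rule is unbalanced. ∎
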